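\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\ep}{\varepsilon}

\begin{document}

\title{The zero--noise limit of a system of Schr\"odinger's problems: a sharp threshold in the plane and counterexamples}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Mikami and Feng introduced a system of Schr\"odinger's problems as a stochastic analog of the Knothe--Rosenblatt rearrangement, and left its zero--noise limit open. We study this limit for one--dimensional blocks, short--time kernels of smooth uniformly elliptic triangular diffusions, and marginals with continuous compactly supported densities. In the plane, the limit exists if the initial density is Lipschitz, or if its conditional quantile functions have modulus of continuity $o(\delta^{1/2})$ in the first coordinate. It is then selected by an auxiliary Gaussian variable, and need not be the Knothe--Rosenblatt rearrangement or any other map. We show by an example that $o(\delta^{1/2})$ cannot be replaced by $O(\delta^{1/2})$. In every dimension $d\ge4$, we construct smooth data for which the limit does not exist.
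\end{abstract}

\section{Introduction}\label{sec:1}

For $x\in\R^d$, put ${\bf x}_i:=(x_1,\dots,x_i)$. For a probability measure $\mu$ on $\R^d$ with density $f_\mu$, let $\mu_i$ be the law of ${\bf x}_i$, and let $F_\mu(\cdot|{\bf x}_{i-1})$ be the distribution function of the conditional law $\mu(dx_i|{\bf x}_{i-1})$. We write $F^{-1}(q):=\inf\{u:F(u)\ge q\}$. The Knothe--Rosenblatt rearrangement from $\mu$ to $\nu$ sends $x$ to the point $y$ given by
\begin{equation}\label{KR}
y_i=F_\nu(\cdot|{\bf y}_{i-1})^{-1}\big(F_\mu(x_i|{\bf x}_{i-1})\big),\quad i=1,\dots,d.
\end{equation}
Mikami and Feng \cite{MF} replaced each step of (\ref{KR}) by a minimization of relative entropy. We recall their construction for blocks of dimension one, under the following assumptions.

\medskip\noindent
(H) $\sigma:\R^d\to\R^{d\times d}$ and $b:\R^d\to\R^d$ are of class $C_b^\infty$, and $a:=\sigma\sigma^*$ is uniformly positive definite. The entry $a_{ij}$ depends only on ${\bf x}_{\max(i,j)}$, and $b_i$ only on ${\bf x}_i$.

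\noindent
(A) $\mu$ and $\nu$ have continuous densities with compact supports.
\medskip

Let $p^\ep(x,y)$ be the transition density from time $0$ to time $1$ of
\begin{equation}\label{sde}
dX(\tau)=\ep b(X(\tau))d\tau+\sqrt\ep\,\sigma(X(\tau))dB(\tau).
\end{equation}
This is also the transition density at time $\ep$ of the diffusion with coefficients $b,\sigma$. By (H), the first $i$ coordinates form a diffusion, whose transition density we denote by $p_i^\ep$. Let $H(\cdot\|\cdot)$ be the relative entropy and $\mathcal A(\alpha,\beta)$ the set of couplings of $\alpha$ and $\beta$. The $i$th problem of the system is to minimize the entropy of $\pi\in\mathcal A(\mu_i,\nu_i)$ relative to
\begin{equation}\label{ref}
\pi^\ep_{i-1}(d{\bf x}_{i-1}\,d{\bf y}_{i-1})\,\mu(dx_i|{\bf x}_{i-1})\,
\frac{p_i^\ep({\bf x}_i,{\bf y}_i)}{p_{i-1}^\ep({\bf x}_{i-1},{\bf y}_{i-1})}\,dy_i ,
\end{equation}
under the constraint that $\pi$ and (\ref{ref}) have the same marginal in $({\bf x}_i,{\bf y}_{i-1})$. Its minimizer is $\pi_i^\ep$, and factors with index $0$ are omitted. We put $\pi^\ep:=\pi_d^\ep$.

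The hypotheses of \cite{MF} follow from (H) and (A), by \cite[Remark 2.1]{MF}. All the minima are finite, as one sees by taking $y_i$ conditionally independent of ${\bf x}_i$ given ${\bf y}_{i-1}$. The result of Mikami and Feng then takes the following form.

\begin{theorem}[see \cite{MF}, Proposition 2.1 and Theorem 2.1]\label{thm:MF}
Under (H) and (A), each $\pi_i^\ep$ exists and is unique. Let $(X,Y)$ have law $\pi^\ep$, and let $\alpha,\beta$ be the conditional laws of ${\bf X}_i$ and $Y_i$ given ${\bf Y}_{i-1}={\bf y}_{i-1}$. For $\nu_{i-1}$--a.e.\ ${\bf y}_{i-1}$, the conditional law of $({\bf X}_i,Y_i)$ minimizes
\begin{equation}\label{cond}
H(\pi\|\alpha\otimes\beta)-\int\log p_i^\ep\,d\pi,\quad \pi\in\mathcal A(\alpha,\beta).
\end{equation}
It is the only element of $\mathcal A(\alpha,\beta)$ whose density with respect to $\alpha\otimes\beta$ has the form $A({\bf x}_i)A'(y_i)p_i^\ep({\bf x}_i,{\bf y}_i)$.
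\end{theorem}

For a single Schr\"odinger's problem, the zero--noise limit is an optimal transport (see \cite{M04,Leo}). In our setting the cost is
$$c(x,y):=\tfrac12\,{\rm dist}(x,y)^2,$$
where dist is the distance of the Riemannian metric $a^{-1}$. Since $\mu$ has a density, the optimal plan is unique (see \cite{Mc}), and the whole family converges. The zero--noise limit of the system is posed as a problem in \cite[Section 1]{MF}, and we know of no later result on it. One might expect $\pi^\ep$ to converge to (\ref{KR}), as the optimal maps for weighted quadratic costs do (see \cite{CGS}).

We show that under (H) and (A) the family $\pi^\ep$ need not converge at all. In the plane, we find the regularity of the conditional quantiles of $\mu$ that guarantees convergence: the critical H\"older exponent is $1/2$. For $d\ge4$, even $C^\infty$ data do not suffice.

For a single problem with several optimal plans, the entropy may select one of them (see \cite{DL,NZ}), or may fail to do so, as Gw\'o\'zd\'z \cite{Gw} showed. Our examples are of a different kind. The single problem with the same kernel and marginals converges, and the entropy of the last step is too small to influence the limit. Ties at that step are broken by the noise inherited from the earlier steps.

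We borrow several ideas. Selection by a secondary variational problem follows \cite{AP}. The comparison measure in Lemma \ref{lm:clt} is that of Pal \cite{Pal}; we need a different argument because our densities vanish at the boundaries of their supports. Block approximations come from \cite{CDPS}. The integration along antidiagonals and the integrated Taylor bound for potentials come from \cite{CPT}. Widely separated scales were used in \cite{vER} to prevent the convergence of Gibbs measures at zero temperature.

Section \ref{sec:2} contains the statements. Section \ref{sec:3} contains the estimates and the construction of the diffusions, and the theorems are proven in section \ref{sec:4}. Example \ref{ex} and a heat kernel bound are proven in the Appendix.

\section{Main result}\label{sec:2}

Let $d=2$. Put $S:=F_{\mu_1}^{-1}\circ F_{\nu_1}$. Where $f_{\mu_1}(s)>0$ and $f_{\nu_1}(t)>0$, put $\mu^s:=\mu(dx_2|s)$ and $\nu^t:=\nu(dy_2|t)$. Let $F_s$ be the distribution function of $\mu^s$, and
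$$w(s,s'):=\sup_{0<q<1}|F_s^{-1}(q)-F_{s'}^{-1}(q)|.$$
Our regularity assumption concerns $\mu$ only.

\medskip\noindent
(R) At least one of the following holds.

\noindent
(i) $f_\mu$ is Lipschitz continuous in $x_1$, uniformly in $x_2$.

\noindent
(ii) For $\mu_1$--a.e.\ $s$, $w(s,s')=o(|s'-s|^{1/2})$ as $s'\to s$.
\medskip

To describe the limit, let $\mathcal G(x,y)$ be the set of vectors $-a(x)^{-1}\dot\gamma(0)$, where $\gamma:[0,1]\to\R^2$ is a minimizing geodesic from $x$ to $y$. Let
$$\Lambda(\xi,x,y):=\min\{\xi\kappa_1:(\kappa_1,\kappa_2)\in\mathcal G(x,y)\},\quad\xi\in\R.$$
Away from the cut locus, $\Lambda=\xi\,\partial_{x_1}c(x,y)$. For $s=S(t)$, let $\mathcal M_t$ be the set of optimal couplings of $\mu^s$ and $\nu^t$ for the cost $(u,v)\mapsto c((s,u),(t,v))$. Consider
\begin{align}\label{sel}
\inf\big\{&E[\Lambda(\xi,(s,U),(t,V))]:\\
&\quad(\xi,U)\hbox{ has law }N(0,1)\otimes\mu^s,\ \hbox{the law of }(U,V)\hbox{ is in }\mathcal M_t\big\}.\notag
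\end{align}

\begin{proposition}\label{pp}
Suppose that $d=2$, that (H) and (A) hold, and that $f_{\nu_1}(t)f_{\mu_1}(S(t))>0$. Then exactly one law of $(\xi,U,V)$ attains (\ref{sel}). Under this law, $V$ is a function of $(\xi,U)$.
\end{proposition}

\begin{theorem}\label{thm:conv}
Suppose that $d=2$ and that (H), (A) and (R) hold. As $\ep\to0$, $\pi^\ep$ converges weakly to the law $\pi^0$ of $((S(Y_1),U),(Y_1,V))$. Here $Y_1$ has law $\nu_1$ and, given $Y_1=t$, the pair $(U,V)$ is distributed as in the minimizer of (\ref{sel}).
\end{theorem}

The next theorem shows that (R, ii) is sharp.

\begin{theorem}\label{thm:half}
Let $d=2$ and $b=0$. There exist a diagonal $\sigma$ satisfying (H), equal to the identity outside a compact set, and $\mu,\nu$ satisfying (A), with the following properties. The densities $f_\mu,f_\nu$ are $1/2$--H\"older continuous,
$$w(s,s')\le C|s-s'|^{1/2},\quad s,s'\in f_{\mu_1}^{-1}((0,\infty)),$$
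and $\pi^\ep$ has no weak limit as $\ep\to0$.
\end{theorem}

Theorem \ref{thm:conv} covers all smooth compactly supported densities in the plane. This does not extend to all dimensions.

\begin{theorem}\label{thm:smooth}
Let $d\ge4$ and $b=0$. There exist a diagonal $\sigma$ satisfying (H), and $\mu,\nu$ with compactly supported $C^\infty$ densities, such that $\pi^\ep$ has no weak limit as $\ep\to0$.
\end{theorem}

Even when the limit exists, it can be very different from (\ref{KR}).

\begin{example}\label{ex}
Let $d=2$, and suppose that (A) and (R) hold.

\noindent
(i) If (H) holds and $a$ is constant, then $\pi^0$ is the coupling given by (\ref{KR}).

\noindent
(ii) Let $b=0$. There exist $\sigma$ satisfying (H) and discs $O_1,O_1'$ such that, whenever $\mu(O_1)=\nu(O_1')=1$,
$$\pi^0(dx\,dy)=\nu_1(dy_1)\,\delta_{S(y_1)}(dx_1)\,\mu(dx_2|x_1)\,\nu(dy_2|y_1).$$
That is, the second coordinates are conditionally independent in the limit.
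\end{example}

\begin{remark}
We do not know whether the limit exists for all smooth data when $d=3$. Theorem \ref{thm:conv} uses the scaling of the drift in (\ref{sde}). The counterexamples have no drift, and so do not depend on this convention.
\end{remark}

\section{Lemmas}\label{sec:3}

From now on $\ep$ is small and
$$h:=\sqrt\ep.$$
The letter $C$ denotes positive constants independent of $\ep$, and $\|\cdot\|_p$ is the $L^p$ norm. Bounds of the following type are well known (see e.g., \cite{NS}). The Appendix contains a proof in our setting.

\begin{lemma}\label{lm:heat}
Under (H), $|\log p^\ep+c/\ep|\le C\log(1/\ep)$ on each compact subset of $\R^d\times\R^d$.
\end{lemma}

\begin{lemma}\label{lm:near}
Suppose that (H) and (A) hold, and let $\alpha,\beta$ be as in Theorem \ref{thm:MF} with $i=d$. For $\nu_{d-1}$--a.e.\ ${\bf y}_{d-1}$,
$$E[c(X,Y)|{\bf Y}_{d-1}={\bf y}_{d-1}]\le\min_{\pi\in\mathcal A(\alpha,\beta)}\int c\,d\pi+C\ep\log(1/\ep),$$
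where $C$ does not depend on ${\bf y}_{d-1}$.
\end{lemma}

\begin{proof}
Cover the range of $y_d$ by at most $C/\ep$ disjoint intervals of length $\ep$. Given $\pi\in\mathcal A(\alpha,\beta)$, resample $y_d$ from $\beta$ conditioned on the interval that contains it. The new coupling has entropy at most $\log(C/\ep)$ relative to $\alpha\otimes\beta$. Its cost differs from that of $\pi$ by at most $C\ep$, since $c$ is locally Lipschitz. Use it as a competitor in (\ref{cond}) and apply Lemma \ref{lm:heat}.
\end{proof}

The next lemma describes the noise left by the first step.

\begin{lemma}\label{lm:clt}
Suppose that (H) and (A) hold and that $a_{11}=1$. Let $(X_1,Y_1)$ have law $\pi_1^\ep$.

\noindent
(i) Every sequence $\ep\to0$ has a subsequence along which the following holds for $\nu_1$--a.e.\ $t$. Given $Y_1=t$, the variable $(X_1-S(t))/h$ has bounded second moments and converges in law to $N(0,S'(t))$, where $0<S'(t)<\infty$.

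\noindent
(ii) If $\mu_1=\nu_1$ has a unimodal density $\rho$, then $E[(X_1-Y_1)^2]\le C\ep$.
\end{lemma}

\begin{proof}
Let $K$ be a compact interval containing both supports, and put $s(q):=F_{\mu_1}^{-1}(q)$, $t(q):=F_{\nu_1}^{-1}(q)$. On an open subset of $(0,1)$ of full measure, these functions are $C^1$ with positive derivatives. We only use points of this subset. Let $\phi$ be a primitive on $K$ of the nondecreasing map from $\mu_1$ to $\nu_1$, and put
$$\mathcal D(s,t):=\phi(s)+\max_{s'\in K}\{s't-\phi(s')\}-st\ge0.$$
Then $\mathcal D(s(q),t(q))=0$, and hence
\begin{equation}\label{breg}
\mathcal D(s(p),t(q))+\mathcal D(s(q),t(p))=(s(p)-s(q))(t(p)-t(q)).
\end{equation}
We identify measures on $K^2$ with measures on $(0,1)^2$ through $(s(p),t(q))$. Let $Q^\ep$ have the density
$$k(p,q):=\frac{e^{-\mathcal D(s(p),t(q))/\ep}}{N(q)},\quad N(q):=\int_0^1e^{-\mathcal D(s(p),t(q))/\ep}dp.$$
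The function $z\mapsto\mathcal D(s+z,t-z)$ is nonnegative, and remains convex after $z^2$ is subtracted. Integrating along these lines and using the boundedness of the densities, we get
\begin{equation}\label{N}
\int_0^1N(q)dq\le Ch.
\end{equation}
By Girsanov's formula,
$$p_1^\ep(s,t)=(2\pi\ep)^{-1/2}\exp\Big(-\frac{(t-s)^2}{2\ep}+\int_s^tb_1+O(\ep)\Big).$$
Thus $\pi_1^\ep$ minimizes $H(\cdot\|Q^\ep)$ on $\mathcal A(\mu_1,\nu_1)$ up to $O(\ep)$. We prove that
\begin{equation}\label{H0}
H(\pi_1^\ep\|Q^\ep)\to0
\end{equation}
by constructing a competitor.

The function $\mathcal D(\cdot,t)$ is convex. Near $s(q)$ it has the continuous second derivative $\phi''$, and $\phi''(s(q))=t'(q)/s'(q)$. By Laplace's method, for fixed $q$ and $z$, both $hk(q+hz,q)$ and $hk(q,q+hz)$ converge to the density of $N(0,1/(s'(q)t'(q)))$ at $z$. Put
$$k_0(p,q):=\min\{k(p,q),k(q,p)\},\quad r(q):=1-\int_0^1k_0(p,q)dp\in[0,1].$$
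By Fatou's lemma, $\delta:=\int_0^1r\to0$. Divide $(0,1)$ into at most $C/h$ intervals $E_j$, on each of which $s(\cdot)+t(\cdot)$ varies by at most $h$. Put $m_j:=\int_{E_j}r$ and
$$k_1(p,q):=\sum_{j:m_j>0}1_{E_j\times E_j}(p,q)\,r(p)r(q)/m_j.$$
Since $k_0$ is symmetric, $k_0+k_1$ has uniform marginals. By (\ref{breg}), $\mathcal D\le\ep$ where $k_1>0$. Jensen's inequality and (\ref{N}) give
\begin{align*}
\iint k_1\log\frac{k_1}{k}&\le\sum_jm_j\log\frac1{m_j}+\delta+\int r\log N\\
&\le\delta\log\frac C{h\delta}+\delta+\delta\log\frac{Ch}\delta\to0.
\end{align*}
Since $k_0\le k$, the convexity of the entropy gives
$$H(k_0+k_1\|k)\le-\log(1-\delta)+\delta\log\frac1\delta+\iint k_1\log\frac{k_1}k\to0,$$
which proves (\ref{H0}).

Along a subsequence, $H(\pi_1^\ep(\cdot|t)\|Q^\ep(\cdot|t))\to0$ for $\nu_1$--a.e.\ $t$. Fix such a $t$ and put $\xi:=(s-S(t))/h$. Under $Q^\ep(ds|t)$, $\xi$ converges in law to $N(0,S'(t))$, by Laplace's method. By convexity, $\mathcal D(s,t)\ge2c_t(s-S(t))^2$ on $K$ for some $c_t>0$, so the expectation of $\exp(c_t\xi^2)$ stays bounded. Now (i) follows from Pinsker's inequality and the entropy inequality
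\begin{equation}\label{DV}
\int\psi\,d\pi\le H(\pi\|Q)+\log\int e^\psi dQ.
\end{equation}

In (ii), $\mathcal D(s,t)=(s-t)^2/2$ on the supports. Let $g_\ep$ be the density of $N(0,\ep)$. If $t$ is at distance at least $h$ from a fixed mode, then $\rho\ge\rho(t)$ on an interval of length $h$ with endpoint $t$. Together with continuity at the mode, this gives $\rho\le Cg_\ep*\rho$. Therefore
$$\int e^{(s-t)^2/(4\ep)}dQ^\ep=\sqrt2\int\rho\,\frac{g_{2\ep}*\rho}{g_\ep*\rho}\le C,$$
and (ii) follows from (\ref{H0}) and (\ref{DV}).
\end{proof}

We now construct the diffusions. The first coordinate will be the distance from a rounded corner, so that its level curves turn through a right angle.

Round off the corner of $(-\infty,0]^2$ inside the unit disc, to obtain a closed convex set $\Gamma\subset(-\infty,0]^2$ with smooth boundary. Choose a smooth regular parametrization $\gamma_0$ of the boundary with $\gamma_0(u)=(0,u)$ for $u\le-1$ and $\gamma_0(u)=(-u,0)$ for $u\ge1$. Let $n(u)$ be the outer unit normal and $\Phi(s,u):=\gamma_0(u)+sn(u)$. Then $\Phi$ is a diffeomorphism from $(0,\infty)\times\R$ onto $\R^2\setminus\Gamma$, and
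$$\Phi(s,u)=(s,u)\quad(u\le-1),\qquad\Phi(s,u)=(-u,s)\quad(u\ge1).$$
Put $l_1:=12$, $l_2:=16$. Let $O_i$ and $O_j'$ be the closed discs of radius $1/2$ centered at
$$x^i:=(10,10-l_i)\quad\hbox{and}\quad y^j:=(10,l_j-10),\qquad i,j=1,2.$$
For $x\in O_i$ and $y\in O_j'$,
\begin{equation}\label{c0}
c_0(x,y):=\tfrac12|\Phi(x)-\Phi(y)|^2=\tfrac12(x_1+y_2)^2+\tfrac12(y_1-x_2)^2.
\end{equation}
This expression contains no term that couples $x_2$ with $y_2$.

We shall perturb either the curve or the metric. Let $\gamma_1$ be a smooth curve and $G$ a smooth metric on $\R^2$, which agree with $\gamma_0$ and the Euclidean metric outside fixed compact sets. Let $\R\ni s\mapsto\Psi(s,u)$ be the unit speed $G$--geodesic which leaves $\gamma_1(u)$ at time $0$ along the outer $G$--normal.

\begin{lemma}\label{lm:geo}
Suppose that both perturbations are sufficiently small in $C^3$. Then there exists a smooth $f>0$, equal to $1$ outside a compact set, such that for $\sigma={\rm diag}(1,1/f)$ and $b=0$,
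\begin{equation}\label{cG}
c(x,y)=\tfrac12\,{\rm dist}_G(\Psi(x),\Psi(y))^2,\quad x\in O_i,\ y\in O_j'.
\end{equation}
If $G$ is Euclidean, then also
\begin{equation}\label{BA}
C^{-1}\le\ep\,p^\ep(x,y)\,e^{c(x,y)/\ep}\le C,\quad x\in O_i,\ y\in O_j'.
\end{equation}
\end{lemma}

\begin{proof}
By the Gauss lemma, $\Psi^*G=ds^2+f_0^2du^2$, where $f_0:=|\partial_u\Psi|_G$ equals $1$ for large $|u|$. On $[1,40]\times\R$, the map $\Phi^{-1}\circ\Psi$ is $C^1$--close to the identity. Hence $\Psi$ is an embedding there, and
$$\Psi((1,40)\times\R)\supset\Phi([2,14]\times\R)\supset\Sigma:=\{z:z_1+z_2\ge3,\ |z|\le13\}.$$
Choose a smooth $f>0$, equal to $1$ outside a compact set, with $f=f_0$ on $[1,40]\times\R$ and $f\ge f_0$ on $[-40,40]\times\R$. Then (H) holds, and $a^{-1}$ is the metric $ds^2+f^2du^2$.

The discs $\Phi(O_i)$ and $\Phi(O_j')$ lie in the interior of the convex set $\Sigma$. A minimizing $G$--geodesic from $\Psi(x)$ to $\Psi(y)$ is close to a segment, so it lies in $\Sigma$ and has length less than $30$. It lifts to a path of the same length from $x$ to $y$. Conversely, a path from $x$ to $y$ which leaves $[-40,40]\times\R$ is longer than $30$, and $\Psi$ does not increase lengths inside this strip. This proves (\ref{cG}).

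If $G$ is Euclidean, then $\Psi$ maps every minimizing geodesic from $x$ to $y$ onto the segment. The geodesic is therefore unique. It has no conjugate points, since the metric is flat along it. On compact sets of such pairs, $\ep p^\ep e^{c/\ep}$ converges uniformly to a positive continuous function (see \cite{BA}, and the uniform Ben Arous expansion in \cite{NS}). This gives (\ref{BA}).
\end{proof}

\begin{lemma}\label{lm:four}
There exist $\sigma$ as in Lemma \ref{lm:geo}, a constant $k>0$, and neighborhoods of $x^i$ and $y^j$ on which the functions
$$e(x,y):=c(x,y)-c_0(x,y),\qquad Z(x,y):=\frac{y_1-x_2}{l_i}-\frac{x_1+y_2}{l_j}$$
satisfy
\begin{equation}\label{e}
kZ^2\le e\le1.1\,kZ^2\quad(i=j),\qquad 9kZ^2\le e\le11\,kZ^2\quad(i\ne j).
\end{equation}
\end{lemma}

\begin{proof}
Let $L_{ij}$ be the segment from $\Phi(x^i)$ to $\Phi(y^j)$. A unit normal to it is $n_{ij}:=(l_i,l_j)/(l_i^2+l_j^2)^{1/2}$. The four midpoints are $(4,4)$, $(2,4)$, $(4,2)$, $(2,2)$, and each of them lies on only one segment. Take $\gamma_1=\gamma_0$ and
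$$G:=|dz|^2+\sum_{i,j}\omega_{ij}(z)\langle n_{ij},dz\rangle^2.$$
Here $\omega_{ij}\ge0$ is a small multiple of a smooth function which is positive at the midpoint of $L_{ij}$ and is supported in a small disc around it. The discs are disjoint, lie in $(0,\infty)^2$, and miss the other segments. We also require that, near $L_{ij}$, $\omega_{ij}$ depend only on the coordinate along $L_{ij}$. Normal lines with $|u|\ge1$ miss the discs, so $\Psi=\Phi$ on $O_i$ and $O_j'$.

The metric $G$ dominates the Euclidean one and does not change the length of $L_{ij}$. Hence $L_{ij}$ is the unique minimizing $G$--geodesic between its endpoints. As $(x,y)\to(x^i,y^j)$, minimizing geodesics from $\Phi(x)$ to $\Phi(y)$ converge uniformly to its affine parametrization $L_{ij}(\tau)$, $0\le\tau\le1$.

Let $r,v$ be Euclidean coordinates along and across $L_{ij}$, and let $\bar r,\bar v$ be their increments from $\Phi(x)$ to $\Phi(y)$. Near $L_{ij}$, $G=dr^2+(1+\omega_{ij}(r))dv^2$. For a path in this neighborhood, the Cauchy--Schwarz inequality gives
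$$\int_0^1\{\dot r^2+(1+\omega_{ij}(r))\dot v^2\}d\tau\ge\bar r^2+\bar v^2\Big(\int_0^1\frac{d\tau}{1+\omega_{ij}(r(\tau))}\Big)^{-1}.$$
Equality holds when $r$ is affine and $(1+\omega_{ij}(r))\dot v$ is constant. Since $2c_0=\bar r^2+\bar v^2$ and $\bar v^2=l_i^2l_j^2Z^2/(l_i^2+l_j^2)$, we obtain $e=(k_{ij}+o(1))Z^2$ as $(x,y)\to(x^i,y^j)$, where
$$k_{ij}:=\frac{l_i^2l_j^2}{2(l_i^2+l_j^2)}\Big\{\Big(\int_0^1\frac{d\tau}{1+\omega_{ij}(L_{ij}(\tau))}\Big)^{-1}-1\Big\}.$$
For small $k$, choose the four multiples so that $k_{11}=k_{22}=1.05k$ and $k_{12}=k_{21}=10k$.
\end{proof}

Fix $r_0\in(0,1/4]$ so small that
$$(s,s-l_i(z+\theta))\quad\hbox{and}\quad(s,l_j(z+\theta)-s)$$
lie in the neighborhoods of Lemma \ref{lm:four} whenever $|s-10|,|z-1|,|\theta|\le r_0$. Fix a smooth unimodal density $\rho$ supported in $[10-r_0,10+r_0]$. Let $\varrho^\ep$ be the measure $\pi_1^\ep$ for Brownian motion and $\mu_1=\nu_1=\rho(s)ds$. Let $I$ be uniform on $\{1,2\}$, and let $W$ be independent of $I$, with a fixed smooth density supported in $[1-r_0,1+r_0]$.

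\begin{lemma}\label{lm:noise}
There exists a nondecreasing function $\Omega$ with $\Omega(0+)=0$ and the following property. Let $\zeta$ be independent of $W$, with $E[\zeta]=0$ and $|\zeta|\le\delta$. Let $\tilde W$ be the nondecreasing function of $W+\zeta$ which has the law of $W$. Then $\|W+\zeta-\tilde W\|_2\le\delta\,\Omega(\delta)$.
\end{lemma}

\begin{proof}
Let $F$ and $F_\zeta$ be the distribution functions of $W$ and $W+\zeta$. Clearly $|F_\zeta^{-1}-F^{-1}|\le\delta$. Taylor's formula gives $|F_\zeta-F|\le C\delta^2$, so $F_\zeta^{-1}(q)$ lies between the two values $F^{-1}(q\pm C\delta^2)$. At each point where $F^{-1}$ is differentiable, the difference $F_\zeta^{-1}-F^{-1}$ is thus $O(\delta^2)$, uniformly in $\zeta$. Apply the bounded convergence theorem.
\end{proof}

The last lemma is the common part of the two counterexamples. We use the cost $c$ of Lemma \ref{lm:four}. For each $\ep$ in a sequence tending to $0$, suppose that we are given random vectors
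\begin{equation}\label{XY}
X=\big(X_1,\,X_1-l_I(W+\Theta)\big),\quad Y=\big(Y_1,\,l_J(W'+\vartheta(Y_1))-Y_1\big),
\end{equation}
where $\Theta$ is a random variable, $\vartheta$ is a function, and $|\Theta|,|\vartheta|\le r_0$. Suppose also that we are given a bounded random variable $D$, and that the following hold.

\medskip\noindent
(B1) $(X_1,Y_1)$ has law $\varrho^\ep$, and $(I,W)$ is independent of $(X_1,Y_1,\Theta,D)$. The pair $(J,W')$ has the law of $(I,W)$ and is independent of $Y_1$.

\noindent
(B2) $E[c(X,Y)]\le E[c(X,\tilde Y)]+C\ep\log(1/\ep)$ whenever $\tilde Y$ has the law of $Y$ and $\tilde Y_1=Y_1$.

\noindent
(B3) $E[(\Theta-\vartheta(Y_1)-D)^2]=o(h)$.

\begin{lemma}\label{lm:two}
There exists $M_0$, depending only on $k$ and $\rho$, such that (B1)--(B3) imply the following.

\noindent
(i) If $D=0$, then $P(I=J)\to1/2$.

\noindent
(ii) Put $\Delta:=E[D|Y_1]$. Suppose that $|D|\le\delta$, where $\delta\,\Omega(2\delta)=o(\|\Delta\|_2)$, and that for small $\ep$,
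$$\|\Delta\|_2^2\ge M_0h,\qquad\|\Delta\|_1^2\ge0.8\,\|\Delta\|_2^2.$$
Then $\liminf P(I=J)\ge2/3$.
\end{lemma}

\begin{proof}
Put $\xi:=(X_1-Y_1)/h$, which is bounded in $L^2$ by Lemma \ref{lm:clt}. Let $(\tilde J,\tilde W)$ have the law of $(I,W)$ and be independent of $Y_1$. Define $\tilde Y$ by (\ref{XY}) with this pair in place of $(J,W')$. By (\ref{c0}) and (B2),
\begin{equation}\label{basic}
hE[\xi(Y_2-\tilde Y_2)]+E[e(X,Y)]\le E[e(X,\tilde Y)]+o(h).
\end{equation}
Since $|Y_2|,|\tilde Y_2|\le7$, there is $C_0$, depending only on $\rho$, such that for small $\ep$,
\begin{equation}\label{basic2}
E[e(X,Y)]\le E[e(X,\tilde Y)]+C_0h.
\end{equation}
Moreover, by (B3),
\begin{align}\label{Z}
Z(X,Y)&=W-W'+\Theta-\vartheta(Y_1)-h\xi(l_I^{-1}+l_J^{-1})\\
&=W-W'+D+o(h^{1/2})\quad\hbox{in }L^2,\notag
\end{align}
and the same holds for $\tilde Y$ and $\tilde W$.

(i) Let $m$ be a conditional median of $\xi$ given $Y_1$. By Lemma \ref{lm:clt}, $m\to0$ in probability. Since $E[m^2]\le2E[\xi^2]$, also $m\to0$ in $L^1$. Take $\tilde W:=W$, and $\tilde J:=1$ if $\xi>m$, $\tilde J:=2$ otherwise. This is admissible because $\xi$ has a conditional density. By (\ref{e}) and (\ref{Z}), $E[e(X,\tilde Y)]=o(h)$. Then (\ref{basic2}), (\ref{e}) and (\ref{Z}) give $\|W-W'\|_2\to0$. Since $e\ge0$, (\ref{basic}) implies
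$$E[(\xi-m)(l_J-l_{\tilde J})(W+\vartheta(Y_1))]\le o(1).$$
The integrand is at least $2|\xi-m|1_{\{J\ne\tilde J\}}$, and $\xi-m$ converges in law to $N(0,1)$. Hence $P(J\ne\tilde J)\to0$. This proves (i), because $\tilde J$ is independent of $I$.

(ii) Take $\tilde J:=I$. Define $\tilde W$ by Lemma \ref{lm:noise}, applied conditionally on $Y_1$ with $\zeta:=D-\Delta$. Then $\tilde W$ is independent of $(I,Y_1)$, and $\|Z(X,\tilde Y)-\Delta\|_2=o(\|\Delta\|_2)$. Put $M_0:=50C_0/k$. By (\ref{e}) and (\ref{basic2}),
$$E[e(X,Y)]\le(1.12+o(1))\,k\|\Delta\|_2^2.$$
On the other hand, $E[W-W'|Y_1]=0$, so (\ref{Z}) gives $\|Z(X,Y)\|_1\ge(1-o(1))\|\Delta\|_1$. Put $q:=P(I=J)$. By (\ref{e}) and the Cauchy--Schwarz inequality,
$$\|Z(X,Y)\|_1^2\le E[e(X,Y)]\Big(\frac qk+\frac{1-q}{9k}\Big).$$
Consequently $0.8\le1.12\,(1+8q)/9+o(1)$, and $\liminf q\ge19/28>2/3$.
\end{proof}

\section{Proof of main results}\label{sec:4}

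We first explain where the exponent $1/2$ comes from. Given $Y_1$, the variable $X_1$ fluctuates at the scale $h$. This changes the cost by a term of order $h$, which dominates the error $\ep\log(1/\ep)$ in Lemma \ref{lm:near} and leads to (\ref{sel}). The same fluctuation also displaces the conditional law of $X_2$ by about $w(s,s+h)$. The excess cost of absorbing this displacement is of order at most $w(s,s+h)^2$, and it may favor another element of $\mathcal M_t$. The two effects compete when $w(s,s+h)^2$ is of order $h$. For $d\ge4$, an earlier step of the system can produce such a displacement from smooth data.

\begin{proof}[Proof of Proposition \ref{pp}]
The set--valued map $\mathcal G$ is locally bounded and has a closed graph. Hence $\Lambda$ is lower semicontinuous, and $|\Lambda|\le C|\xi|$ for $x,y$ in a compact set. The admissible laws in (\ref{sel}) form a nonempty convex compact set, so a minimizer exists.

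Comparing the energy of a minimizing geodesic $\gamma$ with that of $\gamma(\tau)+(1-\tau)(x'-x)$, we have, on compact sets,
\begin{equation}\label{semi}
c(x',y)\le c(x,y)+\langle\kappa,x'-x\rangle+C|x'-x|^2,\quad\kappa\in\mathcal G(x,y).
\end{equation}
Let $\varphi,\psi$ be continuous Kantorovich potentials for $\mathcal M_t$, with
$$\varphi(u)=\min\{c((s,u),(t,v))-\psi(v):v\in{\rm supp}\,\nu^t\},\quad u\in\R,$$
and put
$$\mathcal E(x_1,x_2,v):=c(x,(t,v))-\varphi(x_2)-\psi(v).$$
Then $\mathcal E(s,\cdot,\cdot)\ge0$, and a coupling belongs to $\mathcal M_t$ exactly when this function vanishes a.s. By (\ref{semi}), $\varphi$ is locally semiconcave. If $\mathcal E(s,u,v)=0$ and $\varphi'(u)$ exists, then (\ref{semi}) gives $\kappa_2=\varphi'(u)$ for every $\kappa\in\mathcal G((s,u),(t,v))$. So every admissible triple satisfies, a.s.,
\begin{equation}\label{kappa}
(\kappa_1,\varphi'(U))\in\mathcal G((s,U),(t,V)),\quad\kappa_1:=\Lambda(\xi,(s,U),(t,V))/\xi.
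\end{equation}

Let $(\xi,U,V)$ be a minimizer. On an enlarged space, take $\xi'$ which, given $U$, is standard normal and countermonotone with $\kappa_1$. The triple $(\xi',U,V)$ is admissible, and therefore
$$E[\xi\kappa_1]\le E[\Lambda(\xi',(s,U),(t,V))]\le E[\xi'\kappa_1].$$
The countermonotone coupling is the unique minimizer of the expected product. Hence $\xi$ and $\kappa_1$ are countermonotone given $U$. As $\xi$ has no conditional atoms, $\kappa_1$ is a function of $(\xi,U)$. The same is true of $V$ by (\ref{kappa}), since a geodesic is determined by its initial position and velocity. The average of two minimizers is a minimizer and must also lie on a graph. This proves uniqueness.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:conv}]
The change of variable $x_1\mapsto\int_0^{x_1}a_{11}^{-1/2}$ preserves the assumptions and the system, and multiplies the functional in (\ref{sel}) by a positive constant. We may thus assume that $a_{11}=1$.

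Take any sequence $\ep\to0$, and a subsequence as in Lemma \ref{lm:clt}. By the bounded convergence theorem, it suffices to prove convergence of the conditional laws given $Y_1=t$, for $\nu_1$--a.e.\ $t$. Fix such a $t$, and put $s:=S(t)$ and $\bar h:=hS'(t)^{1/2}$. Below, all laws are conditional on $Y_1=t$. The law of $X$ is
$$\alpha(dx)=\pi_1^\ep(dx_1|t)\mu^{x_1}(dx_2).$$
The variable $\xi^\ep:=(X_1-s)/\bar h$ is bounded in $L^2$ and converges in law to $N(0,1)$. By (A), $s'\mapsto\mu^{s'}$ is continuous at $s$ in total variation. Let $(\xi,U,V)$ be the minimizer of (\ref{sel}), and let $\Lambda_*$ be the minimum.

We first prove that
\begin{equation}\label{upper}
E[\mathcal E(X_1,X_2,Y_2)]\le\bar h\Lambda_*+o(h).
\end{equation}
For any $\tilde X$ with law $\alpha$, (\ref{semi}) and (\ref{kappa}) give
\begin{align*}
\mathcal E(\tilde X_1,\tilde X_2,V)&\le(\tilde X_1-s)\kappa_1+C(\tilde X_1-s)^2+R,\\
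R&:=\varphi(U)+\varphi'(U)(\tilde X_2-U)-\varphi(\tilde X_2)+C(\tilde X_2-U)^2.
\end{align*}
The integral of $c-\mathcal E$ is constant on $\mathcal A(\alpha,\nu^t)$. By Lemma \ref{lm:near}, (\ref{upper}) will follow if we construct $\tilde X$ such that
\begin{equation}\label{need}
(\tilde X_1-s)/\bar h\to\xi\ \hbox{ in }L^1,\qquad E[R]\le o(h).
\end{equation}
Let $\hat\xi$ be the nondecreasing function of $\xi$ which has the law of $\xi^\ep$. Then $\hat\xi\to\xi$ in $L^1$.

Under (R, ii), take $\tilde X_1:=s+\bar h\hat\xi$ and $\tilde X_2:=F_{\tilde X_1}^{-1}(F_s(U))$. With $\hat w:=w(s,\tilde X_1)$,
$$R\le C\hat w^2+\hat w\,|\varphi''|([U-\hat w,U+\hat w]),$$
where $|\varphi''|$ is a locally finite measure. The variable $U$ has a bounded density and is independent of the bounded variable $\hat w$. Fubini's theorem gives $E[R]\le CE[\hat w^2]$. This is $o(h)$ by (R, ii) and the uniform integrability of $\hat\xi$.

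Under (R, i), the density of $\mu^{s'}$ is differentiable in $s'$, as an element of $L^1(\R)$, at $\mu_1$--a.e.\ point. We may assume that $s$ is such a point. Since $E[\hat\xi]\to0$ and $\hat\xi$ is uniformly integrable, the second marginal $E[\mu^{s+\bar h\hat\xi}]$ of $\alpha$ is within $o(h)$ of $\mu^s$ in total variation. Choose $\tilde X_2$ with this law and with $P(\tilde X_2\ne U)=o(h)$. Then $E[R]=o(h)$. The law of $(s+\bar h\hat\xi,\tilde X_2)$ has the same second marginal as $\alpha$, and is within $o(1)$ of $\alpha$ in total variation. A maximal coupling conditional on $\tilde X_2$ gives $\tilde X_1$ such that $\tilde X$ has law $\alpha$ and $P(\tilde X_1\ne s+\bar h\hat\xi)\to0$. The $L^2$ bound now yields (\ref{need}). Thus (\ref{upper}) holds in both cases.

For the lower bound, apply (\ref{semi}) at $x=X$ and $x'=(s,X_2)$:
$$\mathcal E(X_1,X_2,Y_2)\ge\mathcal E(s,X_2,Y_2)+\bar h\Lambda(\xi^\ep,X,Y)-C\ep(\xi^\ep)^2.$$
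Together with (\ref{upper}), this gives
$$E[\mathcal E(s,X_2,Y_2)]\to0,\qquad\limsup E[\Lambda(\xi^\ep,X,Y)]\le\Lambda_*.$$
Also, $(\xi^\ep,X_2)$ converges in law to $N(0,1)\otimes\mu^s$. Every limit law of $(\xi^\ep,X_2,Y_2)$ is therefore admissible in (\ref{sel}). It is a minimizer, by lower semicontinuity and uniform integrability. Proposition \ref{pp} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:half}]
Take $\sigma$ from Lemma \ref{lm:four}. Fix $M>0$ with $M^2(1-e^{-1/2})^2>2M_0$. Put $h_{n+1}:=h_n^3$ and
$$\theta:=\sum_{n\ge1}\theta_n,\qquad\theta_n(s):=Mh_n^{1/2}\cos(s/h_n),$$
where $h_1\in(0,1/2)$ is so small that $|\theta|\le r_0$. Then
$$|\theta(s)-\theta(s')|\le M\sum_nh_n^{1/2}\min\{2,|s-s'|/h_n\}\le C|s-s'|^{1/2}.$$
Let $T$ have density $\rho$ and be independent of $(I,W)$. Let $\mu$ and $\nu$ be the laws of
$$\big(T,\,T-l_I(W+\theta(T))\big)\quad\hbox{and}\quad\big(T,\,l_I(W+\theta(T))-T\big).$$
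Their densities are compactly supported and $1/2$--H\"older continuous, and
$$w(s,s')\le|s-s'|+16|\theta(s)-\theta(s')|\le C|s-s'|^{1/2}.$$

A pair with law $\pi^\ep$ has the form (\ref{XY}), with $\Theta=\theta(X_1)$ and $\vartheta=\theta$. For any $D$ which is a function of $(X_1,Y_1)$, (B1) follows from the constraints of the system. Lemma \ref{lm:near} gives (B2). By Lemma \ref{lm:clt} (ii),
\begin{equation}\label{scales}
\|\theta_j(X_1)-\theta_j(Y_1)\|_2\le C\min\{h_j^{1/2},\,hh_j^{-1/2}\}.
\end{equation}

First let $h=h_n^2$. The sum of (\ref{scales}) over all $j$ is $O(h_n^{3/2})=o(h^{1/2})$. So (B3) holds with $D=0$, and $P(I=J)\to1/2$ by Lemma \ref{lm:two} (i).

Next let $h=h_n$ and $D:=\theta_n(X_1)-\theta_n(Y_1)$. The sum of (\ref{scales}) over $j\ne n$ is $O(h^{5/6})$, so (B3) holds. Put $\xi:=(X_1-Y_1)/h$. By Lemma \ref{lm:clt}, $E[\cos\xi|Y_1]\to e^{-1/2}$ and $E[\sin\xi|Y_1]\to0$ in $L^2$. Hence
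$$\Delta=Mh^{1/2}\{(e^{-1/2}-1)\cos(Y_1/h)+o(1)\}\quad\hbox{in }L^2.$$
Since $Y_1$ has the fixed density $\rho$, we have $E[\cos^2(Y_1/h)]\to1/2$ and $E|\cos(Y_1/h)|\to2/\pi$. It follows that
$$\frac{\|\Delta\|_2^2}h\to\frac{M^2(1-e^{-1/2})^2}2>M_0,\qquad\frac{\|\Delta\|_1^2}{\|\Delta\|_2^2}\to\frac8{\pi^2}>0.8.$$
Lemma \ref{lm:two} (ii), with $\delta=2Mh^{1/2}$, gives $\liminf P(I=J)\ge2/3$.

The event $\{I=J\}$ corresponds to a relatively open and closed subset of ${\rm supp}\,\mu\times{\rm supp}\,\nu$. Therefore $\pi^\ep$ has no weak limit.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:smooth}]
It suffices to treat $d=4$. Indeed, appending independent Brownian coordinates and smooth product marginals does not change $\pi_4^\ep$.

We first define the data. Let $\lambda$ and $\lambda'$ have the densities $\rho(\cdot+12)$ and $\rho(\cdot+8)$, supported near $-2$ and $2$. Take disjoint open intervals $E_n$, $n\ge1$, on which the density of $\lambda$ is positive, and whose union $E_*$ satisfies $\lambda(E_*)\le1/100$. Take smooth functions $\chi_n,\tilde\chi_n$ with values in $[0,1]$ and compact supports in $E_n$, such that $\tilde\chi_n=1$ near ${\rm supp}\,\chi_n$ and $m_n:=\int\chi_nd\lambda>0$. Put
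$$\theta:=\sum_n\theta_n\chi_n,\qquad\eta:=\sum_n\eta_n\tilde\chi_n.$$
The positive numbers $\theta_1,\eta_1,\theta_2,\eta_2,\dots$ are chosen in this order, so small that $\theta_1\le r_0$, that both series converge in $C^\infty$, and that
\begin{equation}\label{choice}
\Omega(2\theta_n)\le m_n/n,\qquad\eta_n\le(m_n\theta_n)^5,\qquad\theta_{n+1}\le\eta_n^2.
\end{equation}
We also make $\eta$ so small that Lemma \ref{lm:geo} applies to $\gamma_1:=\gamma_0+(\eta,0)$ and the Euclidean metric. Let $\sigma^A$ and $\Psi=(\Psi^1,\Psi^2)$ be given by that lemma. Let $\sigma^B$ be given by Lemma \ref{lm:four}, and put
$$\sigma(x):={\rm diag}\big(\sigma^A(x_1,x_2),\sigma^B(x_3,x_4)\big).$$
Then (H) holds, $p^\ep$ is the product of the two planar kernels, and $c$ is the sum of the two planar costs. Let $T,T',U,V,I,W$ be independent, where $T,T'$ have density $\rho$, and $U,V$ have laws $\lambda,\lambda'$. Let $\mu$ and $\nu$ be the laws of
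$$\big(T,\,U,\,T',\,T'-l_I(W+\theta(U))\big)\quad\hbox{and}\quad\big(T,\,V,\,T',\,l_IW-T'\big).$$
Both have smooth compactly supported densities.

Let $(X,Y)$ have law $\pi^\ep$. By the last assertion of Theorem \ref{thm:MF}, $(X_3,Y_3)$ has law $\varrho^\ep$ and is independent of $({\bf X}_2,{\bf Y}_2)$. Given ${\bf Y}_2$, the pair $((X_3,X_4),(Y_3,Y_4))$ thus has the form (\ref{XY}), with
$$\Theta=\theta(X_2),\qquad\vartheta=0.$$
It satisfies (B1) for any function $D$ of $X_2$, and (B2) by Lemma \ref{lm:near}. Lemma \ref{lm:two} applies to arbitrary sequences of these conditional laws. Its conclusions are therefore uniform over any sets of values of ${\bf Y}_2$ on which its hypotheses hold uniformly.

We next estimate the conditional law of $X_2$. Given $Y_1=t$, let $r(x,v)$ be the density of $({\bf X}_2,Y_2)$ with respect to $\varrho^\ep(dx_1|t)\lambda(dx_2)\lambda'(dv)$. The first planar cost equals $\Psi^1(x)v$ plus a function of $x$ and a function of $v$. Theorem \ref{thm:MF} and (\ref{BA}) give
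\begin{equation}\label{swap}
r(x,v)r(x',v')\le Ce^{-(\Psi^1(x)-\Psi^1(x'))(v-v')/\ep}\,r(x,v')r(x',v).
\end{equation}
Moreover, $\Psi^1(x)=x_1+\eta_j$ if $x_2\in{\rm supp}\,\chi_j$, and $\Psi^1(x)=x_1$ if $x_2\notin E_*$. The constants below do not depend on $n$ or $t$.

Let $v_0<v_1$ be the quantiles of $\lambda'$ of orders $1/3$ and $1/2$. Put
\begin{align*}
A_0&:=\{|X_1-Y_1|>\eta_n/4\},\\
A_1&:=\{X_2\in\textstyle\bigcup_{j\le n}{\rm supp}\,\chi_j,\ Y_2\ge v_1\}\setminus A_0,\\
A_2&:=\{X_2\notin E_*,\ Y_2\le v_0\}\setminus A_0.
\end{align*}
Lemma \ref{lm:clt} (ii) gives $P(A_0)\le C\ep/\eta_n^2$. Integrating (\ref{swap}) over $A_1\times A_2$, we get
$$P(A_1|Y_1)P(A_2|Y_1)\le Ce^{-\eta_n(v_1-v_0)/(2\ep)}\le C\ep/\eta_n.$$
Since $P(A_2|Y_1)\ge1/4-P(A_0|Y_1)$, it follows that $P(A_1)\le C\ep/\eta_n^2$. Hence
\begin{equation}\label{visible}
E\Big[\Big(\sum_{j\le n}\theta_j\chi_j(X_2)\Big)^2;\,Y_2\ge v_1\Big]\le C\ep/\eta_n^2.
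\end{equation}

First let $h=\eta_n^3$. By (\ref{choice}) and (\ref{visible}),
$$E[\Theta^2;Y_2\ge v_1]\le C\eta_n^4+\theta_{n+1}^2\le C\eta_nh.$$
By Markov's inequality, $E[\Theta^2|{\bf Y}_2]\le\eta_n^{1/2}h$ on $\{Y_2\ge v_1\}$, except on an event whose probability tends to $0$. Lemma \ref{lm:two} (i) gives
\begin{equation}\label{quiet}
P(I=J,\ Y_2\ge v_1)\to1/4.
\end{equation}

Next let $\ep=\eta_n$ and $D:=\theta_n\chi_n(X_2)$. Use (\ref{visible}) with $n-1$ in place of $n$. Since $\eta_n\le\eta_{n-1}^{10}$,
$$E[(\Theta-D)^2;Y_2\ge v_1]\le C\eta_n^{4/5}=o(h).$$
As before, (B3) holds uniformly on $\{Y_2\ge v_1\}$, except on an event whose probability tends to $0$.

For $u\in{\rm supp}\,\chi_n$ and $u'\notin E_*$, we now have $\Psi^1(x_1,u)-\Psi^1(x_1,u')=\ep$. Integrate (\ref{swap}) with respect to $\lambda'(dv')$, using $\int r(x,v')\lambda'(dv')=1$. This gives $r((x_1,u'),v)\le Cr((x_1,u),v)$, and therefore
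$$E[\chi_n(X_2)|{\bf Y}_2]\ge C^{-1}m_nP(X_2\notin E_*|{\bf Y}_2).$$
The last conditional probability is at least $1/2$ outside an event of probability at most $1/50$. Given ${\bf Y}_2$, the variable $D$ is independent of $Y_3$, so $\Delta$ in Lemma \ref{lm:two} is a constant. Outside the exceptional event, it is at least $m_n\theta_n/(2C)$. By (\ref{choice}), we have there, uniformly,
$$h\le(m_n\theta_n)^{5/2}=o(\Delta^2),\qquad\theta_n\Omega(2\theta_n)=o(\Delta).$$
Lemma \ref{lm:two} (ii), with $\delta=\theta_n$, gives
\begin{equation}\label{loud}
\liminf P(I=J,\ Y_2\ge v_1)\ge\frac23\Big(\frac12-\frac1{50}\Big)=\frac8{25}>\frac14.
\end{equation}
The event in (\ref{quiet}) and (\ref{loud}) is a continuity set for every element of $\mathcal A(\mu,\nu)$. Hence $\pi^\ep$ has no weak limit.
\end{proof}

\appendix
\section{Proofs of Example \ref{ex} and Lemma \ref{lm:heat}}

\begin{proof}[Proof of Example \ref{ex}]
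In (i), $\partial_{x_2}\partial_{y_2}c=-(a^{-1})_{22}<0$. Thus $\mathcal M_t$ contains only the monotone coupling.

For (ii), apply Lemma \ref{lm:geo} with no perturbation, so that $c=c_0$ on $O_1\times O_1'$. By (\ref{c0}), $\mathcal M_t=\mathcal A(\mu^s,\nu^t)$, and the functional in (\ref{sel}) is $E[\xi(s+V)]$. It is minimal when $V$ is a nonincreasing function of $\xi$. Such a $V$ is independent of $U$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lm:heat}]
We use the Gaussian bounds of \cite{Ar}: for $0<\tau\le1$,
\begin{equation}\label{Ar}
C^{-1}\tau^{-d/2}e^{-C|x-y|^2/\tau}\le p^\tau(x,y)\le C\tau^{-d/2}e^{-|x-y|^2/(C\tau)}.
\end{equation}

The upper bound follows the method of \cite{Da}. Let $P_\tau$ be the semigroup with kernel $p^\tau$. Its generator is $\frac12{\rm div}(a\nabla)$ plus a bounded vector field. Put
$$\ell:={\rm dist}(x,y)/\ep,\qquad\psi:=\ell\min\{{\rm dist}(\cdot,y),{\rm dist}(x,y)\}.$$
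Then $\langle a\nabla\psi,\nabla\psi\rangle\le\ell^2$. Integration by parts gives
$$\frac d{d\tau}\|e^\psi P_\tau g\|_2^2\le(\ell+C)^2\|e^\psi P_\tau g\|_2^2.$$
The function $\psi$ is $C/\ep$--Lipschitz, with $\psi(y)=0$ and $\psi(x)=2c(x,y)/\ep$. Split the time $\ep$ into $\ep^2$, $\ep-2\ep^2$ and $\ep^2$. The Chapman--Kolmogorov equation and (\ref{Ar}) give
$$p^\ep(x,y)\le\|e^{-\psi}p^{\ep^2}(x,\cdot)\|_2\;e^{(\ell+C)^2\ep/2}\,\|e^{\psi}p^{\ep^2}(\cdot,y)\|_2\le C\ep^{-d}e^{-c(x,y)/\ep}.$$

For the lower bound, let $\gamma:[0,1]\to\R^d$ be a minimizing geodesic from $x$ to $y$. On $[0,1-\ep]$, solve
$$d\zeta=-\frac{\zeta}{1-\tau}d\tau+\sqrt\ep\,\sigma(\gamma+\zeta)dB,\quad\zeta(0)=0.$$
Then $E[\zeta(\tau)]=0$ and $E|\zeta(\tau)|^2\le C\ep(1-\tau)$. By Girsanov's theorem, the entropy of the law of $\hat X:=\gamma+\zeta$, relative to that of the solution of (\ref{sde}) starting at $x$, is at most
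$$\frac1{2\ep}\int_0^{1-\ep}E\Big|\sigma(\hat X)^{-1}\Big(\dot\gamma-\frac\zeta{1-\tau}-\ep b(\hat X)\Big)\Big|^2d\tau.$$
Expand $a^{-1}$ around $\gamma(\tau)$. The terms linear in $\zeta$ have mean zero, so the integrand is at most $2c(x,y)+C\ep/(1-\tau)$. The entropy is therefore at most $c(x,y)/\ep+C\log(1/\ep)$. We also have $E|\hat X(1-\ep)-y|^2\le C\ep^2$, and $p^\ep(x,y)=E[p^{\ep^2}(X(1-\ep),y)]$. By (\ref{DV}) and (\ref{Ar}),
\begin{align*}
\log p^\ep(x,y)&\ge E[\log p^{\ep^2}(\hat X(1-\ep),y)]-c(x,y)/\ep-C\log(1/\ep)\\
&\ge-c(x,y)/\ep-C\log(1/\ep).\qedhere
\end{align*}
\end{proof}

\end{document}
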